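\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\,\mathrm{d}}
\newcommand{\ginv}{^{\leftarrow}}
\newcommand{\sampk}{^{(k)}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\newcommand{\Gn}{G_n^\ast}
\newcommand{\Xt}{\widetilde{X}}

\begin{document}
\title{Sample reordering and sum distributions: shifted samples and a short
proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
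This paper gives a short proof of Mainik's convergence theorems for the
Iman--Conover estimator of an aggregated risk distribution: strong uniform
consistency, and the uniform rate $O_\Prob(n^{-1/2})$. The estimator is
enclosed between the empirical distribution functions of two univariate
i.i.d.\ samples, obtained by shifting the copula sample up and down by a
deterministic amount. The Dvoretzky--Kiefer--Wolfowitz inequality then
replaces the entropy calculations of the original proof. Two of the original
assumptions for the rate turn out to be unnecessary, namely the existence of
a copula density and a growth condition on it. The argument covers all
componentwise non-decreasing aggregation functions. It also yields the rate
$O_\Prob(n^{-1/2})$ in every dimension for Clayton copulas and for Gauss
copulas with non-negative correlations.
\end{abstract}

\section{Introduction}\label{sec:intro}
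An insurer or a bank often has a separate sample for each of its risks, but
few joint observations. The dependence is then prescribed by a copula, and
the distribution of the total loss is computed by simulation. A common way
to do this is the method of \citet{Iman/Conover:1982}, which rearranges the
univariate samples so that their ranks agree with those of a sample from the
copula. The method is a version of Latin Hypercube Sampling
\citep{McKay/Beckman/Conover:1979} for dependent variables
\citep[cf.][]{Packham/Schmidt:2010}, and it is the building block of
hierarchical risk aggregation \citep{Arbenz/Hummel/Mainik:2012}.

\subsection*{Iman--Conover estimates: known results}
Let $G$ be the distribution function of the total loss, and let $\Gn$ be its
estimate from $n$ reordered observations.
\citet[Theorems~4.1 and~4.2]{Mainik:2015} proved that $\norm{\Gn-G}\to0$
almost surely if the copula has a density and the empirical margins are
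strongly uniformly consistent. He also proved that
$\norm{\Gn-G}=O_\Prob(n^{-1/2})$ if the margins converge at this rate and
the copula satisfies two further conditions. One bounds the mass of tubes
around certain level surfaces, and the other restricts the growth of the
density near the boundary of the unit cube.

His proof writes $\Gn(t)$ as the empirical measure of a random subset of the
cube and confines the fluctuation of this subset to a tube of random width.
Most of the work goes into bracketing numbers for the two-parameter class of
all tubes, which are needed to show that this class is Glivenko--Cantelli
and Donsker. No other proof appears to be available; the account in
\citet[Section~3.2]{Derendinger:2015}, for instance, refers to this one.

\subsection*{Contribution: a proof without entropy bounds}
The present paper proves both theorems by comparing $\Gn$ with two ordinary
empirical distribution functions. If the errors of the margins and of the
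normalized ranks add up to at most $\delta$, then each reordered observation
lies between the true quantiles at the levels $U_i-\delta$ and $U_i+\delta$,
where $U$ is the corresponding point of the copula sample. For deterministic
$\delta$, the sums of these bounds form two univariate i.i.d.\ samples.
Keeping $\delta$ fixed gives consistency (Theorem~\ref{thm:1}), and taking
$\delta=M/\sqrt n$ gives the rate (Theorem~\ref{thm:2}).

Only two classical facts are quoted in these proofs: the univariate
Dvoretzky--Kiefer--Wolfowitz inequality and the continuity of translations
in $L^1$. The growth condition on the density served only to bound the
bracketing numbers, and it disappears with them.

\subsection*{Where the ideas come from}
The observation that the marginal errors matter only within a tube is due to
\citet{Mainik:2015}, and Lemma~\ref{lem:omega}(b) below is a version of it.
Replacing a random perturbation by deterministic bounds through monotonicity
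is a standard device for residual empirical processes
\citep[cf.][]{Koul:2002}. What is added here is that, applied to the
reordered observations themselves, this device removes the need for any
multivariate empirical process. The sources of the ideas used in the
examples are given in Section~\ref{sec:ex}.

\subsection*{Structure of the paper}
Section~\ref{sec:shift} defines the estimator and encloses it between two
shifted samples. Section~\ref{sec:red} turns this into an error bound, from
which the theorems are derived in Section~\ref{sec:conv}.
Section~\ref{sec:ex}, which is not needed for the theorems, treats
particular copulas. Section~\ref{sec:concl} concludes.

\section{Sample reordering and shifted samples}\label{sec:shift}
Inequalities between vectors are understood componentwise, and
$\one:=(1,\ldots,1)$. For a univariate distribution function $H$ and
\emph{any} $v\in\R$, put
\[
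H\ginv(v):=\inf\{x\in\R: H(x)\ge v\}\in[-\infty,\infty],
\qquad \inf\emptyset:=\infty .
\]
A sum is taken to be $+\infty$ if one of its terms is $+\infty$, and
otherwise $-\infty$ if one of its terms is $-\infty$. With this convention
the sum is non-decreasing on $[-\infty,\infty]^d$.

Let $X=(X_1,\ldots,X_d)$ have copula $C$ and margins $F_1,\ldots,F_d$, which
may be discontinuous, and let $G(t):=\Prob(X_1+\ldots+X_d\le t)$. Write
\[
T(x):=(F_1(x_1),\ldots,F_d(x_d)),\qquad
Q(u):=(F_1\ginv(u_1),\ldots,F_d\ginv(u_d)).
\]
Since the $F_i$ are non-decreasing and right continuous,
\begin{equation}\label{eq:galois}
Q(u)\le x\iff u\le T(x),\qquad u,x\in\R^d .
\end{equation}
Let $U,U^{(1)},U^{(2)},\ldots$ be i.i.d.\ with distribution function $C$,
and let $\Prob_C$ denote their law. By~\eqref{eq:galois}, $Q(U)$ has the
same distribution as $X$.

For each $i$, let $F_{i,n}$ be the empirical distribution function of $n$
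univariate observations. Nothing is assumed about the dependence among these
observations or between them and the $U\sampk$. Let $C_{i,n}$ be the
empirical distribution function of $U_i^{(1)},\ldots,U_i^{(n)}$. Then
$nC_{i,n}(U_i\sampk)$ is the rank of $U_i\sampk$, and $F_{i,n}\ginv(j/n)$ is
the $j$-th order statistic of the $i$-th marginal sample. Thus the reordered
sample and the \emph{Iman--Conover estimator} are
\begin{equation}\label{eq:IC}
\Xt_i\sampk:=F_{i,n}\ginv\bigl(C_{i,n}(U_i\sampk)\bigr),\qquad
\Gn(t):=\frac1n\sum_{k=1}^n 1\bigl\{\Xt_1\sampk+\ldots+\Xt_d\sampk\le t\bigr\}.
\end{equation}

To introduce the shifted samples, put $s(u):=\sum_{i=1}^dF_i\ginv(u_i)$ for
$u\in\R^d$, and for $r,t\in\R$ define
\[
G_r(t):=\Prob\bigl(s(U+r\one)\le t\bigr),\qquad
G_{r,n}(t):=\frac1n\sum_{k=1}^n1\bigl\{s(U\sampk+r\one)\le t\bigr\}.
\]
Note that $G_0=G$ and that $G_r(t)$ is non-increasing in $r$. The errors of
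the margins and of the ranks are measured by
\[
Y_n:=\max_{1\le i\le d}\Bigl(\norm{F_{i,n}-F_i}
+\sup_{u\in[0,1]}|C_{i,n}(u)-u|\Bigr).
\]

\begin{lemma}\label{lem:sandwich}
If $Y_n\le\delta$, then $G_{\delta,n}\le\Gn\le G_{-\delta,n}$ on $\R$.
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $u:=U_i\sampk$ and $v:=C_{i,n}(u)$. For every
$x\in\R$ the numbers $F_i(x)-u$ and $F_{i,n}(x)-v$ differ by at most
$\delta$. Hence
\[
\{x:F_i(x)\ge u+\delta\}\subset\{x:F_{i,n}(x)\ge v\}
\subset\{x:F_i(x)\ge u-\delta\}.
\]
Taking infima gives
$F_i\ginv(u-\delta)\le\Xt_i\sampk\le F_i\ginv(u+\delta)$. Summation over $i$
yields
\[
s(U\sampk-\delta\one)\le\Xt_1\sampk+\ldots+\Xt_d\sampk\le s(U\sampk+\delta\one)
\]
for all $k$, which implies the claim.
\end{proof}

\section{Reducing the complexity of the problem}\label{sec:red}
For $\delta>0$, let
\[
\omega(\delta):=\norm{G_{-\delta}-G_\delta}.
\]
Lemma~\ref{lem:sandwich} and $G_\delta\le G\le G_{-\delta}$ show that
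$G_{\delta,n}-G_{-\delta}\le\Gn-G\le G_{-\delta,n}-G_\delta$ whenever
$Y_n\le\delta$. Therefore
\begin{equation}\label{eq:key}
\norm{\Gn-G}\le\omega(\delta)+\max_{r=\pm\delta}\norm{G_{r,n}-G_r}
\qquad\text{on }\{Y_n\le\delta\}.
\end{equation}

The last term involves univariate i.i.d.\ samples only. The inequality of
\citet{DKW:1956}, with the constant of \citet{Massart:1990}, states that the
empirical distribution function $H_n$ of $n$ i.i.d.\ random variables with
an arbitrary distribution function $H$ satisfies
\begin{equation}\label{eq:dkw}
\Prob\bigl(\norm{H_n-H}>z/\sqrt n\bigr)\le2e^{-2z^2},\qquad z>0 .
\end{equation}
The values $\pm\infty$ may be admitted, as one sees by applying $\arctan$ to
the variables. By the Borel--Cantelli lemma, \eqref{eq:dkw} also gives
$\norm{H_n-H}\to0$ a.s. Both statements apply to $C_{i,n}$, and to $G_{r,n}$
for deterministic $r$. As the bound in~\eqref{eq:dkw} is the same for all
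$H$, the shift $r$ in that inequality may depend on $n$.

\begin{remark}
The random sets that represent $\Gn$ in \citet[Section~3]{Mainik:2015} range
over a class that is in general not Donsker. This causes no difficulty here.
Lemma~\ref{lem:sandwich} holds pathwise, and for each $n$ only two
deterministic, nested families of sets remain in~\eqref{eq:key}.
\end{remark}

\section{Convergence results}\label{sec:conv}
The first result is Theorem~4.1 of \citet{Mainik:2015}.

\begin{theorem}\label{thm:1}
Suppose that $\norm{F_{i,n}-F_i}\to0$ a.s.\ for $i=1,\ldots,d$, and that $C$
has a Lebesgue density. Then $\norm{\Gn-G}\to0$ a.s.
\end{theorem}

The second result is stated with the same sets as in that paper. Let
$A_t:=\{x\in\R^d:x_1+\ldots+x_d\le t\}$, and let $K_t$ be the closure of
\[
\{u\in[0,1]^d:u\le T(x)\text{ for some }x\in A_t\}.
\]
The upper boundary of $K_t$ and the tube of radius $\delta$ around it are
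\begin{align*}
B_t&:=\{v\in K_t:v+\eps\one\notin K_t\text{ for all }\eps>0\},\\
N_\delta(B_t)&:=\{u\in[0,1]^d:|u-v|\le\delta\text{ for some }v\in B_t\},
\end{align*}
where $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{thm:2}
Suppose that
\begin{equation}\label{eq:margins}
\norm{F_{i,n}-F_i}=O_\Prob(n^{-1/2}),\qquad i=1,\ldots,d,
\end{equation}
and that
\begin{equation}\label{eq:tube}
\sup_{t\in\R}\Prob_C(N_\delta(B_t))=O(\delta),\qquad\delta\to0 .
\end{equation}
Then $\norm{\Gn-G}=O_\Prob(n^{-1/2})$. The conclusion also holds
if~\eqref{eq:tube} is replaced by $\omega(\delta)=O(\delta)$.
\end{theorem}

This contains Theorem~4.2 of \citet{Mainik:2015}, where it is assumed in
addition that $C$ has a density $c$ and that
$\int_0^{1/2}\sqrt{\log K(\eps^2)}\dm\eps<\infty$, with $K(\eps)$ the
essential supremum of $c$ on $[\eps,1-\eps]^d$.

The assumptions on the copula enter only through the following deterministic
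lemma, which is proved in Section~\ref{subsec:aux}.

\begin{lemma}\label{lem:omega}
\begin{enumerate}[(a)]
\item If $C$ has a Lebesgue density, then $\omega(\delta)\to0$ as
$\delta\to0$.
\item For any copula,
$\omega(\delta)\le d\delta+\sup_{t\in\R}\Prob_C(N_{\delta\sqrt d}(B_t))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By assumption and by~\eqref{eq:dkw}, $Y_n\to0$ a.s. Fix $\delta>0$. Almost
surely, the bound~\eqref{eq:key} applies for all large $n$, and its last
term tends to $0$. Hence $\limsup_n\norm{\Gn-G}\le\omega(\delta)$ a.s. Now
let $\delta\to0$ along a sequence and use Lemma~\ref{lem:omega}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By~\eqref{eq:margins} and~\eqref{eq:dkw}, $Y_n=O_\Prob(n^{-1/2})$. Given
$\eps>0$, choose $M>0$ such that $4e^{-2M^2}\le\eps$ and
$\Prob(Y_n>M/\sqrt n)\le\eps$ for all $n$. Apply~\eqref{eq:key} with
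$\delta=M/\sqrt n$, and apply~\eqref{eq:dkw} with $z=M$ to the two shifted
samples. This gives
\begin{equation}\label{eq:rate}
\Prob\bigl(\norm{\Gn-G}>\omega(M/\sqrt n)+M/\sqrt n\bigr)\le2\eps
\qquad\text{for all }n .
\end{equation}
By Lemma~\ref{lem:omega}(b), condition~\eqref{eq:tube} implies
$\omega(\delta)=O(\delta)$. Thus the threshold in~\eqref{eq:rate} is
$O(n^{-1/2})$.
\end{proof}

The extensions in \citet[Corollaries~4.7 and~4.10, Remark~4.9]{Mainik:2015}
need no separate approximation argument.

\begin{corollary}\label{cor:ext}
Theorems~\ref{thm:1} and~\ref{thm:2} remain true after any combination of
the following changes.
\begin{enumerate}[(a)]
\item The $F_{i,n}$ in~\eqref{eq:IC} are arbitrary random distribution
functions, for instance the exact margins $F_i$.
\item The normalized ranks $C_{i,n}(U_i\sampk)$ in~\eqref{eq:IC} are
replaced by $U_i\sampk$.
\item The sum in the definitions of $G$, $\Gn$, $s$, and $A_t$ is replaced
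by a componentwise non-decreasing Borel function $\Psi:\R^d\to\R$, extended
to infinite arguments by the same convention.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:sandwich} uses only that
$\norm{F_{i,n}-F_i}+|v-u|\le\delta$, which covers (a) and (b). Apart from
measurability and the convention on infinite terms, the only property of the
sum used in any of the proofs is monotonicity. This covers (c).
\end{proof}

\begin{remark}
Suppose that each $F_{i,n}$ comes from an i.i.d.\ sample of $F_i$.
Applying~\eqref{eq:dkw} to the $2d+2$ empirical distribution functions
involved in~\eqref{eq:key}, with $\delta=2z/\sqrt n$, one obtains the finite
sample bound
\[
\Prob\bigl(\norm{\Gn-G}>\omega(2z/\sqrt n)+z/\sqrt n\bigr)
\le4(d+1)e^{-2z^2},\qquad z>0 .
\]
\end{remark}

\subsection{Proof of the auxiliary result}\label{subsec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:omega}]
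The Borel set $L_t:=\{u\in\R^d:s(u)\le t\}$ is a \emph{lower set}, that is,
$u'\le u\in L_t$ implies $u'\in L_t$. Hence
\begin{equation}\label{eq:band}
G_{-\delta}(t)-G_\delta(t)
=\Prob\bigl(U-\delta\one\in L_t,\ U+\delta\one\notin L_t\bigr).
\end{equation}

Part (a). Extend the density $c$ of $C$ by zero to $\R^d$. Then $U+r\one$
has density $c(\cdot-r\one)$, and so
\[
\omega(\delta)
=\sup_{t\in\R}\int_{L_t}\bigl(c(u+\delta\one)-c(u-\delta\one)\bigr)\dm u
\le\Vert c(\cdot+2\delta\one)-c\Vert_{L^1(\R^d)} .
\]
The right hand side tends to $0$ because translation is continuous in
$L^1(\R^d)$.

Part (b). First observe that
\begin{equation}\label{eq:KL}
L_t\cap(0,1]^d\subset K_t\subset\overline{L_t}.
\end{equation}
Indeed, if $u\in L_t\cap(0,1]^d$, then $x:=Q(u)$ is finite and belongs to
$A_t$, and $u\le T(x)$ by~\eqref{eq:galois}. Conversely, if $u\le T(x)$ with
$x\in A_t$, then $Q(u)\le x$, and hence $u\in L_t$.

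As the margins of $C$ are uniform, $\Prob(U\notin(\delta,1]^d)\le d\delta$.
In view of~\eqref{eq:band}, it remains to show that every $u\in(\delta,1]^d$
with $u-\delta\one\in L_t$ and $u+\delta\one\notin L_t$ lies in
$N_{\delta\sqrt d}(B_t)$. By~\eqref{eq:KL}, $u-\delta\one$ belongs to the
compact set $K_t$. So there is a largest $r\ge-\delta$ with
$v:=u+r\one\in K_t$, and maximality means that $v\in B_t$. If $r>\delta$,
then $v\in\overline{L_t}$ exceeds $u+\delta\one$ strictly in every
component. The same is then true of some point of $L_t$, which contradicts
$u+\delta\one\notin L_t$. Hence $|r|\le\delta$ and $|u-v|\le\delta\sqrt d$.
\end{proof}

\section{Examples}\label{sec:ex}
\citet[Section~5]{Mainik:2015} obtains the rate $O_\Prob(n^{-1/2})$ for
bounded copula densities, for bivariate Clayton copulas, and for bivariate
Gauss copulas with non-negative correlation. For negative correlation he
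obtains $O_\Prob(n^{-1/2}\sqrt{\log n})$. He leaves open the case of
unbounded densities in dimension $d>2$. Estimating $\omega$ directly gives
all these rates in any dimension.

Call $C$ \emph{positively regression dependent}
\citep[cf.][]{Lehmann:1966,Benjamini/Yekutieli:2001} if, for each $i$, the
conditional laws $\kappa_v$ of $(U_j)_{j\ne i}$ given $U_i=v\in(0,1)$ can be
chosen so that $\kappa_v(D)$ is non-increasing in $v$ for every Borel lower
set $D\subset\R^{d-1}$.

\begin{proposition}\label{prop:ex}
The following bounds hold for arbitrary margins.
\begin{enumerate}[(a)]
\item If $C$ is positively regression dependent, then
$\omega(\delta)\le2d\delta$.
\item If $C$ has a density bounded by $m$, then $\omega(\delta)\le2dm\delta$.
\item If $C$ is a Gauss copula with non-singular correlation matrix, then
$\omega(\delta)=O(\delta\sqrt{\log(1/\delta)})$ as $\delta\to0$.
\end{enumerate}
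Under~\eqref{eq:margins}, $\norm{\Gn-G}$ is therefore $O_\Prob(n^{-1/2})$ in
cases (a) and (b), and $O_\Prob(n^{-1/2}\sqrt{\log n})$ in case (c).
\end{proposition}

\begin{proof}
As $\omega\le1$, we may assume that $a:=2\delta<1/3$ in (c) and $a<1$ in
(a). Pass from $U+\delta\one$ to $U-\delta\one$ one coordinate at a time.
Since translates of lower sets are lower sets, this writes
$G_{-\delta}(t)-G_\delta(t)$ as a sum of $d$ terms of the form
$\Prob(U-ae_i\in L)-\Prob(U\in L)$, where $L$ is a Borel lower set and $e_i$
is the $i$-th unit vector. Let $L^v\subset\R^{d-1}$ be the section of $L$ at
$u_i=v$, which is again a lower set. Conditioning on $U_i$ shows that each
term equals
\begin{equation}\label{eq:cond}
\int_0^1\kappa_v(L^{v-a})\dm v-\int_0^1\kappa_v(L^v)\dm v
\le a+\int_0^{1-a}\bigl(\kappa_{v+a}(L^v)-\kappa_v(L^v)\bigr)\dm v .
\end{equation}

Part (a). The last integrand is non-positive, so each term is at most $a$.

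Part (b). The probability in~\eqref{eq:band} is at most $m$ times its value
under the independence copula, to which (a) applies.

Part (c). Write $U_j=\Phi(Z_j)$, where $\Phi$ is the standard normal
distribution function, and let $q:=\Phi^{-1}$. Given $Z_i=z$, the vector
$(Z_j)_{j\ne i}$ is normal with mean $z\sigma$, where $\sigma$ is the vector
of correlations with $Z_i$, and with a non-singular covariance matrix that
does not depend on $z$. Hence the total variation distance between
$\kappa_{v+a}$ and $\kappa_v$ is at most $b\,(q(v+a)-q(v))$, where $b$
depends only on $C$. Use this bound for $v\in[a,1-2a]$ and the bound $1$
elsewhere. Then the right hand side of~\eqref{eq:cond} is at most
\[
3a+b\Bigl(\int_{1-2a}^{1-a}q(v)\dm v-\int_a^{2a}q(v)\dm v\Bigr)
\le3a+2ab\,|q(a)| .
\]
Moreover, $|q(a)|\le\sqrt{2\log(1/a)}$, because $\Phi(-x)\le e^{-x^2/2}$ for
$x\ge0$.

The rates follow from~\eqref{eq:rate}, whose proof uses
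only~\eqref{eq:margins}.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item Gauss copulas with non-negative correlations are positively regression
dependent, since the conditional mean $z\sigma$ above is then non-decreasing
in $z$.
\item So is the $d$-variate Clayton copula with parameter $\theta>0$. It is
the law of $U_j=(1+E_j/V)^{-1/\theta}$, $j=1,\ldots,d$, where the $E_j$ are
standard exponential, $V$ is standard gamma with shape $1/\theta$, and all
are independent \citep{Marshall/Olkin:1988}. Given $U_i=v$, the density of
$V$ is proportional to $x^{1/\theta}\exp(-xv^{-\theta})$. Thus the remaining
components are distributed as $(1+E_j/(v^\theta W))^{-1/\theta}$, $j\ne i$,
with an independent standard gamma variable $W$ of shape $1+1/\theta$. These
are increasing in $v$.
\item Shifting one coordinate at a time is borrowed from
\citet[Lemma~4.4]{Mainik:2015}. The comparison of neighbouring conditional
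laws in~\eqref{eq:cond} resembles the telescoping argument of
\citet{Benjamini/Yekutieli:2001} for the false discovery rate.
\citet{Goldys/Nendel:2026} use positive regression dependence for a related
purpose, namely to show that monotone aggregates have densities.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:concl}
Consistency and the $n^{-1/2}$ rate of Iman--Conover estimates both follow
from the single inequality~\eqref{eq:key}. Its stochastic term is that of a
univariate i.i.d.\ sample, and the copula enters only through the
deterministic quantity $\omega$. This is why no entropy condition is needed,
and why positive regression dependence suffices for the rate in any
dimension. The method gives upper bounds only. It does not identify a limit
distribution, and it does not decide whether the factor $\sqrt{\log n}$ is
needed for Gauss copulas with negative correlations.

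{\small
\begin{thebibliography}{99}

\bibitem[Arbenz et~al.(2012)]{Arbenz/Hummel/Mainik:2012}
P.~Arbenz, C.~Hummel, and G.~Mainik.
Copula based hierarchical risk aggregation through sample reordering.
\emph{Insurance Math. Econom.}, 51(1):122--133, 2012.

\bibitem[Benjamini and Yekutieli(2001)]{Benjamini/Yekutieli:2001}
Y.~Benjamini and D.~Yekutieli.
The control of the false discovery rate in multiple testing under dependency.
\emph{Ann. Statist.}, 29(4):1165--1188, 2001.

\bibitem[Derendinger(2015)]{Derendinger:2015}
F.~Derendinger.
\emph{Copula-based hierarchical risk aggregation: Tree dependent sampling
and the space of mild tree dependence}.
Master's thesis, ETH Zurich, 2015. arXiv:1506.03564.

\bibitem[Dvoretzky et~al.(1956)]{DKW:1956}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
Asymptotic minimax character of the sample distribution function and of the
classical multinomial estimator.
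\emph{Ann. Math. Statist.}, 27(3):642--669, 1956.

\bibitem[Goldys and Nendel(2026)]{Goldys/Nendel:2026}
B.~Goldys and M.~Nendel.
Absolute continuity of monotone aggregations under positive regression
dependence. Preprint, 2026. arXiv:2606.21042.

\bibitem[Iman and Conover(1982)]{Iman/Conover:1982}
R.~L. Iman and W.~J. Conover.
A distribution-free approach to inducing rank correlation among input
variables.
\emph{Comm. Statist. Simulation Comput.}, 11(3):311--334, 1982.

\bibitem[Koul(2002)]{Koul:2002}
H.~L. Koul.
\emph{Weighted Empirical Processes in Dynamic Nonlinear Models}.
Springer, New York, second edition, 2002.

\bibitem[Lehmann(1966)]{Lehmann:1966}
E.~L. Lehmann.
Some concepts of dependence.
\emph{Ann. Math. Statist.}, 37(5):1137--1153, 1966.

\bibitem[Mainik(2015)]{Mainik:2015}
G.~Mainik.
Risk aggregation with empirical margins: Latin hypercubes, empirical
copulas, and convergence of sum distributions.
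\emph{J. Multivariate Anal.}, 141:197--216, 2015.
Results are numbered as in arXiv:1508.02749.

\bibitem[Marshall and Olkin(1988)]{Marshall/Olkin:1988}
A.~W. Marshall and I.~Olkin.
Families of multivariate distributions.
\emph{J. Amer. Statist. Assoc.}, 83(403):834--841, 1988.

\bibitem[Massart(1990)]{Massart:1990}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem[McKay et~al.(1979)]{McKay/Beckman/Conover:1979}
M.~D. McKay, R.~J. Beckman, and W.~J. Conover.
A comparison of three methods for selecting values of input variables in the
analysis of output from a computer code.
\emph{Technometrics}, 21(2):239--245, 1979.

\bibitem[Packham and Schmidt(2010)]{Packham/Schmidt:2010}
N.~Packham and W.~M. Schmidt.
Latin hypercube sampling with dependence and applications in finance.
\emph{J. Comput. Finance}, 13(3):81--111, 2010.

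\end{thebibliography}
}
\end{document}
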